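\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Row}{\mathrm{Row}\,}
\newcommand{\Ker}{\mathrm{Ker}\,}
\newcommand{\Ev}{\mathcal{E}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mutual information, matroids and nearly extremal dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, it is proved that if every value of the mutual information function of a binary multiple access channel (MAC) with independent inputs is at distance less than $1/7$ from an integer, then these integers form the rank function of a binary matroid. The constant $1/7$ is optimal for every number of users $m\geq 4$. For uniform inputs and distance at most $\e<1/7$, all the linear forms of the inputs prescribed by the matroid can be decoded together from the output with error probability at most $2m\e$, which is optimal within a factor of $4$. Their conditional entropy is $O(m\e\log(1/\e))$. For additive noise, the error probability drops to $O(m\e/\log(1/\e))$, and this bound, truncated at $1$, has the optimal order when $\e\geq 2^{2-m}$. The case $\e=0$ is Abbe's characterization of MACs with integer valued mutual information function. The first two sections collect what is needed on information measures and on matroids. The third section contains the main theorems, and the fourth treats inputs of size $3$ and $4$ and additive noise.
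\end{abstract}

\section{Information Measures}

All random variables take finitely many values. Logarithms are in base $2$ unless stated otherwise, and $h$ is the binary entropy function. Put $E_m=\{1,\dots,m\}$. A subset $S\subseteq E_m$ is identified with its indicator vector in $\F_2^m$. For $x\in\F_2^m$, we write $x[S]$ for the restriction of $x$ to $S$, and $x\cdot S=\sum_{i\in S}x[i]\in\F_2$.

\begin{definition}
A binary MAC with $m$ users is a channel $W$ with input alphabet $\F_2^m$. Let $X=(X[1],\dots,X[m])$ be an input with independent components and let $Y$ be the output. The mutual information function (MIF) is
$$\rho(S)=I(X[S];YX[S^c]),\qquad S\subseteq E_m .$$
It is called the uniform mutual information function (UMIF) of $W$ when $X$ is uniform. The \emph{defect} of $W$ is $\max_S \mathrm{dist}(\rho(S),\mZ)$, where $\rho$ is the UMIF.
\end{definition}

The MACs of defect $0$ are the extremal MACs of \cite{abbe}. It is classical that a MIF is nondecreasing and submodular, with $0\leq\rho(S)\leq|S|$; see \cite{fuji,abbe}. The independence of the inputs and the chain rule give
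\begin{align}
H(X[S]\,|\,YX[S^c])&=H(X[S])-\rho(S),\label{cond}\\
I(X[S];Y)&=\rho(E_m)-\rho(S^c).\label{marg}
\end{align}
They also give, for disjoint $D,T\subseteq E_m$ and $V=(Y,X[(D\cup T)^c])$,
\begin{align}
\rho(S\cup T)-\rho(T)=I(X[S];VX[D-S]),\qquad S\subseteq D.\label{minor}
\end{align}
Thus the left side of \eqref{minor} is the MIF of the MAC from $X[D]$ to $V$.

\begin{definition}
The Hellinger distance between two probability measures on the same finite set is $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$.
\end{definition}

We use the following standard facts, in which $\KL$ denotes relative entropy.
\begin{itemize}
\item[(F1)] The maximum a posteriori (MAP) estimate of $U$ from $V$ is wrong with probability at most $H(U|V)/2$ \cite{hr}. On values of $V$ of probability zero, we define this estimate arbitrarily.
\item[(F2)] The total variation distance between $P$ and $Q$ is at most $(\frac{\ln 2}{2}\KL(P\|Q))^{1/2}$ (Pinsker's inequality).
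\item[(F3)] The metric $d$ does not increase when the same map is applied to both measures. Moreover, $d(P,Q)^2\leq (\ln2)\,\KL(P\|Q)$, and $\sqrt{Q(\Ev)}\leq\sqrt{P(\Ev)}+d(P,Q)$ for every event $\Ev$.
\end{itemize}

\section{Matroids}

\begin{definition}
A matroid $M$ on $E_m$ is given by a nondecreasing submodular function $r:2^{E_m}\to\mZ$ with $0\leq r(S)\leq|S|$, called its rank function. Put $R=r(E_m)$.
\begin{itemize}
\item A set $S$ is independent if $r(S)=|S|$. A basis is a maximal independent set, and a circuit is a minimal set that is not independent.
\item A cocircuit is a minimal set $D$ with $r(D^c)<R$. It satisfies $r(D^c)=R-1$, and $r(D^c\cup S)=R$ for every nonempty $S\subseteq D$.
\item For disjoint $D,T$, the function $S\mapsto r(S\cup T)-r(T)$ defines a matroid on $D$, called a minor of $M$.
\item The dual $M^*$ has rank function $S\mapsto |S|+r(S^c)-R$.
\end{itemize}
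\end{definition}

A minor does not change if $T$ is replaced by a maximal independent subset of $T$. So $T$ can always be taken independent.

\begin{definition}
An $R\times m$ matrix $A$ over a field represents $M$ if the columns indexed by $S$ have rank $r(S)$ for every $S$. A matroid is binary if it can be represented over $\F_2$. The matroid $U_{2,4}$ has four elements and rank function $\min(|S|,2)$.
\end{definition}

\begin{thm}[Tutte]\label{tutte}
The non-binary matroids are exactly those with a $U_{2,4}$ minor.
\end{thm}

\begin{remark}\label{rem}
Let $A$ represent $M$ over $\F_2$. The minimal nonempty members of $\Ker A$ are the circuits, and those of the row space $\Row A$ are the cocircuits. By removing minimal members one at a time, we see that every member of $\Ker A$ is a disjoint union of circuits, and that every member of $\Row A$ is a disjoint union of cocircuits.
\end{remark}

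All of this can be found in \cite{oxley}.

\section{Nearly Extremal Dependencies}

This section determines how much of the structure of extremal MACs survives when the defect is positive. Abbe \cite[Theorems 5 and 6]{abbe} proved that the integer valued UMIFs of binary MACs are exactly the rank functions of binary matroids, and that $I(AX;Y)=\mathrm{rank}\,A=I(X;Y)$ for a matrix $A$ representing the matroid. Closely related characterizations were known for ideal secret sharing schemes \cite{bc,golic}; see \cite{as} for their entropic form. They have recently been extended to alphabets of size $4$ and $5$ \cite{kk4,kk5}. All of these results assume exact integrality.

The closest earlier results on positive defect are in \cite[Section 3.2]{abbe} and in the work of Abbe and Telatar on polar codes \cite[Theorem 6]{at}. For a fixed number of users, they show that linear forms become decodable as the defect tends to zero, with an unspecified modulus. It is also observed in \cite{at} that $U_{2,4}$ is not a limit of UMIFs. By \eqref{minor}, this implies that some positive distance separates the non-binary matroids from the UMIFs. We find this distance exactly, and then find how the decoding error depends on the defect and on the number of users.

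\begin{thm}\label{gap}
Let $\rho$ be the MIF of a binary MAC with independent, not necessarily uniform, inputs. If $\mathrm{dist}(\rho(S),\mZ)<1/7$ for all $S\subseteq E_m$, then the integers $r(S)$ nearest to $\rho(S)$ form the rank function of a binary matroid.

For every $m\geq4$, there is a binary MAC whose UMIF is everywhere within $1/7$ of the rank function of a non-binary matroid.
\end{thm}

The proof rests on an inequality for four bits. It is an instance of the subadditivity of K\"orner's graph entropy \cite{korner}, and we include a direct argument.

\begin{lemma}\label{four}
If $Z$ takes values in $\F_2^4$ and $V$ is any random variable, then
$$H(Z|V)\leq 1+\sum_{S\subseteq E_4,\ |S|=2}H(Z[S]\,|\,VZ[S^c]).$$
\end{lemma}

\begin{proof}
By averaging over the values of $V$, we may assume that $V$ is constant. Let $p$ be the law of $Z$. For $z$ in its support, put $\pi_S(z)=\pp(Z=z\,|\,Z[S^c]=z[S^c])$. By Jensen's inequality,
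\begin{align}
H(Z)-\sum_{|S|=2}H(Z[S]\,|\,Z[S^c])=\E\log\frac{\prod_S\pi_S(Z)}{p(Z)}\leq\log\sum_{z:\,p(z)>0}\ \prod_{|S|=2}\pi_S(z).\label{jensen}
\end{align}
For each pair $S$ and each possible value $u$ of $Z[S^c]$, draw a word from the law of $Z$ given $Z[S^c]=u$, all draws being independent. Say that $z$ survives if it is the word drawn for $(S,z[S^c])$ for all six pairs $S$. The last sum in \eqref{jensen} is the expected number of survivors.

Two distinct survivors cannot agree on two coordinates, so their Hamming distance is at least $3$. The pairwise distances of three words of $\F_2^4$ add up to at most $8$, since each coordinate contributes at most $2$. Hence there are never more than two survivors, and \eqref{jensen} is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $\e=\max_S|\rho(S)-r(S)|<1/7$. Rounding preserves monotonicity and the bounds $0\leq\rho(S)\leq|S|$. The integer $r(S\cup T)+r(S\cap T)-r(S)-r(T)$ is at most $4\e<1$, hence at most $0$. So $r$ is the rank function of a matroid.

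Let $D,T$ be disjoint with $|D|=4$. Let $V$ be as in \eqref{minor}, put $\rho'(S)=\rho(S\cup T)-\rho(T)$, and put $s=\sum_{i\in D}H(X[i])\leq4$. By \eqref{cond}, Lemma \ref{four} applied to $X[D]$ and $V$ reads
$$s-\rho'(D)\leq1+3s-\sum_{S\subseteq D,\ |S|=2}\rho'(S).$$
Therefore
\begin{align}
\sum_{S\subseteq D,\ |S|=2}\rho(S\cup T)\leq 9+5\rho(T)+\rho(D\cup T).\label{sep}
\end{align}
Suppose that the matroid is not binary. By Theorem \ref{tutte}, we can choose $D$ and an independent $T$ with $r(S\cup T)=|T|+2$ for all $S\subseteq D$ of size at least $2$. Since $\rho(T)\leq|T|$, inequality \eqref{sep} gives
$$6(|T|+2-\e)\leq9+5|T|+(|T|+2+\e).$$
This says that $\e\geq1/7$, a contradiction.

For the second statement, consider seven binary matrices $A_1,\dots,A_7$ with four columns. The first six correspond to the pairs $\{i,j\}\subseteq E_4$: columns $i$ and $j$ both equal $(1,0)^t$, and the other two columns are $(0,1)^t$ and $(1,1)^t$. The matrix $A_7$ is the $3\times3$ identity followed by a column of ones. Let $Y=(J,A_JX)$, with $J$ uniform on $\{1,\dots,7\}$ and independent of $X$. The UMIF is the average of the seven rank functions. On sets of size $0,1,2,3,4$ it takes the values
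$$0,\quad 1,\quad 2-\tfrac17,\quad 2+\tfrac17,\quad 2+\tfrac17 ,$$
so it is within $1/7$ of the rank function of $U_{2,4}$. For $m>4$, add users whose inputs are ignored.
\end{proof}

We now turn from the matroid to the channel.

\begin{thm}\label{equiv}
Let $W$ be a binary MAC with $m$ users and defect at most $\e<1/7$. Let $A\in\F_2^{R\times m}$ represent the matroid given by Theorem \ref{gap}. Let $X$ be uniform and let $Y$ be the output.
\begin{itemize}
\item[(a)] For $S\in\Row A$ we have $H(X\cdot S\,|\,Y)\leq4|S|\e$, and for $S\notin\Row A$ we have $I(X\cdot S;Y)\leq4|S|\e$.
\item[(b)] There is a function $\sigma$ such that
$$\pp(AX\neq\sigma(Y))\leq2m\e .$$
Moreover, the law of $(X,Y)$ is within total variation distance $2m\e+\sqrt\e$ of the law of $(\widetilde X,Y)$, where, given $Y$, the vector $\widetilde X$ is uniform on $\{x:Ax=\sigma(Y)\}$.
\item[(c)] If $\e\leq1/48$, then
$$H(AX|Y)\leq4m\,h(24\e)\qquad\text{and}\qquad I(X;Y|AX)\leq4m\,h(24\e)+\e .$$
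\end{itemize}
\end{thm}

In words, the output reveals $AX$ and almost nothing else whenever $m\e$ is small. Part (c) remains informative when $m\e$ is large: the loss per user tends to zero with $\e$, uniformly in $m$. At $\e=0$, it is the identity $I(AX;Y)=\mathrm{rank}\,A=I(X;Y)$ of \cite{abbe}. Parts (a) and (b) are proved in Section \ref{forms}, part (c) in Section \ref{entropy}, and the lower bounds in Section \ref{lower}.

\subsection{Decoding the linear forms}\label{forms}

As in the recursion of \cite[Section 3.1]{abbe}, which is credited there to \c{S}a\c{s}o\u{g}lu, we reduce to the case of two users. The case analysis used there is replaced by a linear inequality, so that errors only add up.

\begin{lemma}\label{two}
If $U_1,U_2$ take values in $\F_2$ and $V$ is any random variable, then
$$H(U_1+U_2|V)\leq H(U_1|VU_2)+H(U_2|VU_1).$$
\end{lemma}

\begin{proof}
We may assume that $V$ is constant and that $\Sigma=U_1+U_2$ is not. The right side then equals $H(\Sigma|U_2)+H(\Sigma|U_1)$.

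Suppose that the laws of an observation $O$ given $\Sigma=0$ and given $\Sigma=1$ are at total variation distance $t$. These laws share a component of mass $1-t$. So $O$ can be generated by tossing a coin independent of $\Sigma$ and, with probability $1-t$, drawing from the shared component. Revealing the coin shows that $H(\Sigma|O)\geq(1-t)H(\Sigma)$.

Put $\alpha=\pp(U_1=1|\Sigma=0)$ and $\beta=\pp(U_1=1|\Sigma=1)$. Then $t=|\alpha-\beta|$ for $O=U_1$, and $t=|\alpha+\beta-1|$ for $O=U_2$. The lemma follows because
$$|\alpha-\beta|+|\alpha+\beta-1|=\max(|2\alpha-1|,|2\beta-1|)\leq1 .$$
\end{proof}

\begin{lemma}\label{cocirc}
Under the hypotheses of Theorem \ref{equiv}, every cocircuit $D$ satisfies $H(X\cdot D\,|\,Y)\leq4|D|\e$.
\end{lemma}

\begin{proof}
Number the users so that $D=\{1,\dots,n\}$, and put $\Pi=X\cdot D$. By \eqref{minor}, the function $\rho'(S)=\rho(S\cup D^c)-\rho(D^c)$ is the UMIF of the MAC from $X[D]$ to $Y$.

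For $2\leq j\leq n$, let $V_j=(Y,X[D-\{1,j\}])$. The bits $\Pi,X[2],\dots,X[n]$ are independent and uniform. Since conditioning reduces entropy,
\begin{align*}
I(X[D];Y|\Pi)&=\sum_{j=2}^n\big(1-H(X[j]\,|\,Y,\Pi,X[2],\dots,X[j-1])\big)\\
&\leq\sum_{j=2}^n\big(1-H(X[j]\,|\,V_j,X[1]+X[j])\big).
\end{align*}
The $j$-th term of the last sum is $1-H(X[1]X[j]\,|\,V_j)+H(X[1]+X[j]\,|\,V_j)$. By Lemma \ref{two} and \eqref{cond}, it is at most
\begin{align*}
&1+\rho'(\{1,j\})-\rho'(\{1\})-\rho'(\{j\})\\
&\qquad=1+\rho(D^c\cup\{1,j\})-\rho(D^c\cup\{1\})-\rho(D^c\cup\{j\})+\rho(D^c).
\end{align*}
The four sets have ranks $R,R,R,R-1$, so this is at most $4\e$. Also $I(X[D];Y)=\rho'(D)\geq1-2\e$. Hence
$$H(\Pi|Y)=1-I(X[D];Y)+I(X[D];Y|\Pi)\leq2\e+4(n-1)\e\leq 4n\e.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}, parts (a) and (b)]
(a) A set $S\in\Row A$ is a disjoint union of cocircuits, and $X\cdot S$ is the sum of the corresponding forms. The first bound thus follows from Lemma \ref{cocirc} and the subadditivity of entropy.

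If $S\notin\Row A$, let $S_0$ be a maximal member of $\Row A$ contained in $S$, and let $S_1=S-S_0$. Then $S_1$ is nonempty and contains no cocircuit, so $r(S_1^c)=R$. By \eqref{marg}, $I(X[S_1];Y)\leq2\e$. Therefore
$$H(X\cdot S\,|\,Y)\geq H(X\cdot S_1\,|\,Y)-H(X\cdot S_0\,|\,Y)\geq1-2\e-4|S_0|\e\geq1-4|S|\e .$$

(b) A union bound over the rows of $A$ would lose a factor $R$, so we use a random parity check. Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given $Y$. Since $2p(1-p)\leq h(p)/2$, part (a) gives
$$\pp(X\cdot S\neq X'\cdot S)\leq2|S|\e,\qquad S\in\Row A.$$
Let $\Lambda$ be uniform on $\Row A$ and independent of everything else. If $Ax\neq Ax'$, then $x\cdot\Lambda\neq x'\cdot\Lambda$ with probability $1/2$; otherwise this never happens. Each coordinate of $\Lambda$ is uniform or identically zero, so $\E|\Lambda|\leq m/2$. Hence
\begin{align}
\pp(AX\neq AX')=2\,\pp(X\cdot\Lambda\neq X'\cdot\Lambda)\leq2m\e.\label{coll}
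\end{align}
Let $\sigma$ be the MAP estimate of $AX$. The largest atom of a distribution is at least the sum of the squares of its atoms. So $\pp(AX=\sigma(Y))\geq\pp(AX=AX')\geq 1-2m\e$.

For the last assertion, fix a basis $B$. For each $y$ and $u\in\F_2^{B^c}$, there is a unique $x=x(y,u)$ with $x[B^c]=u$ and $Ax=\sigma(y)$. We have $X=x(Y,X[B^c])$ with probability at least $1-2m\e$. We can take $\widetilde X=x(Y,U)$, with $U$ uniform and independent of $Y$. By \eqref{marg}, $I(X[B^c];Y)\leq2\e$. So by (F2), the laws of $(Y,X[B^c])$ and $(Y,U)$ are within total variation distance $\sqrt\e$.
\end{proof}

\subsection{The conditional entropy of the linear forms}\label{entropy}

Summing part (a) over the rows of $A$ gives $H(AX|Y)\leq4Rm\e$, which can be quadratic in $m$. To get a bound linear in $m$, we use circuits instead of cocircuits. We first replace each conditional law of the input by a uniform law on a set. We then show that these sets are preserved by translations in $\Ker A$, up to a sparse error.

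\begin{lemma}\label{flat}
Let $P$ be the law of a pair $(X,Y)$, where $X\in\F_2^n$ need not be uniform, and let $J\subseteq E_n$. For $u\in\F_2^J$, let $f(y,u)$ maximize $P(x,y)$ among the $x$ with $x[J]=u$. Let $Q$ be the law of $(f(Y,U),Y)$, where $U$ is uniform on $\F_2^J$ and independent of $Y$. Then
$$d(P,Q)^2\leq\Delta\ln2,\qquad\text{where }\ \Delta=H(X\,|\,YX[J])+|J|-H(X[J]\,|\,Y).$$
\end{lemma}

\begin{proof}
Let $\pi(y,u)$ be the largest atom of the law of $X$ given $Y=y$ and $X[J]=u$. Then $\E\log(1/\pi(Y,X[J]))\leq H(X\,|\,YX[J])$. Let $p(u|y)=\pp(X[J]=u\,|\,Y=y)$. By Jensen's inequality,
$$\sum_{x,y}\sqrt{P(x,y)Q(x,y)}=\E\left(\frac{2^{-|J|}\,\pi(Y,X[J])}{p(X[J]\,|\,Y)}\right)^{1/2}\geq2^{-\Delta/2}.$$
Hence $d(P,Q)^2\leq2(1-2^{-\Delta/2})\leq\Delta\ln2$.
\end{proof}

Return to the setting of Theorem \ref{equiv}. Fix a basis $B$, and apply Lemma \ref{flat} to the law $P$ of $(X,Y)$ with $J=B^c$. By \eqref{cond} and \eqref{marg}, $\Delta\leq\e+2\e$, so
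\begin{align}
d(P,Q)^2\leq3\e\ln2.\label{PQ}
\end{align}
Under $Q$ and given $Y=y$, the input is uniform on the set $G_y=\{f(y,u):u\in\F_2^{B^c}\}$, which has $2^{m-R}$ elements.

For a circuit $C$, split $G_y$ into classes according to the value of $x[C^c]$. Let $\tau_{C,y}$ be a permutation of $G_y$ that acts as a single cycle on each class. The map $(x,y)\mapsto(\tau_{C,y}(x),y)$ preserves $Q$ and changes no coordinate outside $C$.

\begin{lemma}\label{flip}
For every circuit $C$ and every $i\in C$,
$$Q\{(x,y):\tau_{C,y}(x)[i]=x[i]\}\leq24\e.$$
\end{lemma}

\begin{proof}
The set $L=C-\{i\}$ is independent, so $H(X\,|\,YX[L^c])\leq\e$ under $P$. Let $\Ev$ be the set of $(x,y)$ such that $x$ differs from the MAP estimate, under $P$, of $X$ from $(y,x[L^c])$. By (F1), (F3) and \eqref{PQ},
$$Q(\Ev)\leq\big(\sqrt{\e/2}+\sqrt{3\e\ln2}\big)^2\leq5\e .$$
Suppose that $x'=\tau_{C,y}(x)$ differs from $x$ but $x'[i]=x[i]$. Then $x$ and $x'$ agree on $L^c$, so at least one of $(x,y)$ and $(x',y)$ lies in $\Ev$. Since $Q$ is preserved, this case has probability at most $10\e$.

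In the remaining case, $x$ is alone in its class. Put $V=(Y,X[C^c])$. Let $P'$ and $Q'$ be the laws of $(X[i],V)$ under $P$ and $Q$. Let $P''$ be the product of the uniform law on $\F_2$ with the law of $V$ under $P$. By \eqref{minor} and $r(C)=r(L)$,
$$\KL(P'\|P'')=\rho(C)-\rho(L)\leq2\e.$$
So (F3) and \eqref{PQ} give
$$d(Q',P'')^2\leq(\sqrt3+\sqrt2)^2\,\e\ln2\leq7\e .$$
Consider a value $v$ of $V$ that labels a class with one element, and let $t$ be its probability under $Q$. On the two points $(0,v)$ and $(1,v)$, the measure $Q'$ has masses $t$ and $0$ in some order, while $P''$ has the same mass $a^2$ on both. These points contribute $(\sqrt t-a)^2+a^2\geq t/2$ to $d(Q',P'')^2$. Hence the classes with one element have total probability at most $14\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}, part (c)]
We first work under $Q$. For each $z\in\Ker A$, fix a partition of $z$ into circuits $C_1,\dots,C_k$, and put $\tau_{z,y}=\tau_{C_k,y}\circ\dots\circ\tau_{C_1,y}$. Let $Z$ be uniform on $\Ker A$ and independent of $(X,Y)$. Define $N\in\F_2^m$ by
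$$X+Z=\tau_{Z,Y}(X)+N .$$
Condition on $Z=z$. If $i\notin z$, then $N[i]=0$. If $i\in C_j$, only the $j$-th factor can change coordinate $i$, and $N[i]=1$ exactly when it fails to do so. The argument of that factor, together with $Y$, has law $Q$. So Lemma \ref{flip} gives $\pp(N[i]=1)\leq24\e\leq1/2$ for all $i$. Since $\tau_{Z,Y}(X)\in G_Y$,
$$H_Q(X+Z\,|\,Y)\leq m-R+m\,h(24\e).$$
On the other hand, given $Y$ and $AX$, the vector $X+Z$ is uniform on the coset of $\Ker A$ determined by $AX$. So the left side equals $H_Q(AX|Y)+m-R$, and
\begin{align}
H_Q(AX|Y)\leq m\,h(24\e).\label{HQ}
\end{align}

We now transfer this bound to $P$. Pointwise, $P\leq2Q+2(\sqrt P-\sqrt Q)^2$. By \eqref{PQ}, the measure $P_0=\min(P,2Q)$ therefore has mass $1-\eta$ with $\eta\leq5\e$. Adjoin to $(X,Y)\sim P$ a bit $\Theta$ with $\pp(X=x,Y=y,\Theta=0)=P_0(x,y)$. Since $Q\geq P_0/2$, the law $Q$ is a mixture in which the law of $(X,Y)$ given $\Theta=0$ has weight $(1-\eta)/2$. Conditional entropy is nonnegative and concave in the joint law, so
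$$(1-\eta)H(AX\,|\,Y,\Theta=0)\leq2H_Q(AX|Y).$$
With \eqref{HQ}, this gives
$$H(AX|Y)\leq H(\Theta)+H(AX|Y\Theta)\leq h(\eta)+2m\,h(24\e)+\eta R\leq4m\,h(24\e),$$
where we used $\eta\leq h(\eta)\leq h(24\e)$. Finally, $I(X;Y|AX)=\rho(E_m)-R+H(AX|Y)$, which gives the second bound.
\end{proof}

\subsection{The dependence on the number of users}\label{lower}

The constant in Theorem \ref{gap} does not depend on $m$. In Theorem \ref{equiv}, by contrast, the factor $m$ is necessary.

\begin{corol}\label{order}
Let $m\geq2$ and $0\leq\e<1/7$. Let $e(m,\e)$ be the supremum of $\min_\sigma\pp(AX\neq\sigma(Y))$ over all binary MACs with $m$ users and defect at most $\e$. Then
$$\tfrac12\min(1,m\e)\leq e(m,\e)\leq2\min(1,m\e).$$
\end{corol}

\begin{proof}
The upper bound follows from Theorem \ref{equiv}(b). For the lower bound, put $t=\min(\e,1/m)$. Let $J$ be independent of $X$, equal to each of $1,\dots,m$ with probability $t$, and equal to $0$ otherwise. Let
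$$Y=\Big(J,\ \sum_{i\in E_m-\{J\}}X[i]\Big).$$
The UMIF equals $1-t$ on singletons and $1$ on larger sets. So the defect is $t$, and $A=(1,\dots,1)$. The output determines $AX$ if $J=0$, and leaves it uniform otherwise. Hence $H(AX|Y)=mt$, and every decoder errs with probability at least $mt/2$.
\end{proof}

\begin{remark}
When $t=1/m$, this channel satisfies $I(X\cdot S;Y)\leq1/m$ for every $S$. So a MAC of defect $1/m$ may reveal almost nothing about any linear form. The same family shows that the first bound in Theorem \ref{equiv}(a) is optimal within a factor of $4$. For $\e\leq1/m$, it also shows that part (c) is optimal within a factor $O(\log(1/\e))$. We do not know whether this logarithm is needed.
\end{remark}

\section{Extensions}

\subsection{Ternary and quaternary matroids}

In this subsection, inputs take $q$ values and logarithms are in base $q$. A matroid is $q$-entropic if its rank function is $S\mapsto H(Z[S])$ for a random vector $Z$ with $q$-ary components. For $q=3$ \cite{bc,as} and $q=4$ \cite{kk4}, the $q$-entropic matroids are exactly those representable over $\F_q$. The case $q=4$ was obtained independently by Beimel, Ben-Efraim, Farr\`as and Moya; see \cite[Section 1.2]{kk5}. The analogous statement fails for $q=9$ \cite{sa}. A compactness argument turns the results for $q=3,4$ into a version of Theorem \ref{gap}, without the value of the constant.

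\begin{thm}
For $q\in\{3,4\}$ there is $\gamma_q>0$, independent of the number of users, such that the UMIF of any $q$-ary MAC of defect less than $\gamma_q$ rounds to the rank function of an $\F_q$-representable matroid.
\end{thm}

\begin{proof}
For a random vector $Z\in\mZ_q^n$, put $\rho_Z(S)=|S|-H(Z[S]\,|\,Z[S^c])$. This is the UMIF of the channel $Y=X+Z$. These functions form a compact set, so their convex hull $\mathcal K_n$ is compact. Conditioning on the output in \eqref{cond} shows that every $q$-ary UMIF with $n$ users lies in $\mathcal K_n$.

Suppose that the rank function $r$ of a matroid $M$ is a convex combination of such functions, and let $\rho_Z$ be one with positive weight. All the functions are at most $|L|$ on a set $L$, so $\rho_Z(L)=|L|$ for independent $L$. By monotonicity, $\rho_Z\geq r$. This holds for each function of positive weight, so $\rho_Z=r$. Then $H(Z[S])=|S|+r(S^c)-r(E_n)$, and $M^*$ is $q$-entropic. Hence $M^*$, and so $M$, is $\F_q$-representable.

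It follows that every excluded minor for $\F_q$-representability is at a positive uniform distance from the relevant $\mathcal K_n$. There are finitely many excluded minors, by the theorem of Bixby and Seymour for $q=3$ (see \cite{oxley}) and by \cite{ggk} for $q=4$. Choose $0<\gamma_q\leq1/4$ with $2\gamma_q$ smaller than all these distances. A UMIF of defect less than $\gamma_q$ rounds to a matroid, as in the proof of Theorem \ref{gap}. By \eqref{minor}, each minor of this matroid is within $2\gamma_q$ of a UMIF, and so is not an excluded minor.
\end{proof}

\subsection{Entropic matroids and additive noise}

We return to binary inputs. Let $Y=X+Z$, where the noise $Z\in\F_2^m$ has an arbitrary law and is independent of the uniform input $X$. Then $Y$ is independent of $Z$, and
$$\rho(S)=|S|+H(Z[S^c])-H(Z).$$
So the defect is at most $2\delta$ whenever all the entropies $H(Z[S])$ are within $\delta$ of integers. The best decoder for $AX$ errs with probability $\min_s\pp(AZ\neq s)$, which measures how well $Z$ is concentrated on a coset of $\Ker A$. For these channels, the threshold $\e\asymp1/m$ of Corollary \ref{order} moves to $\e\asymp(\log m)/m$.

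\begin{thm}\label{add}
There are absolute constants $c_1,c_2>0$ such that the following hold for $0<\e<1/7$. If the channel $Y=X+Z$ has defect at most $\e$, and $A$ is as in Theorem \ref{equiv}, then
$$\min_s\pp(AZ\neq s)\leq c_1\frac{m\e}{\log(1/\e)}.$$
If $\e\geq2^{2-m}$, there is such a channel with
$$\min_s\pp(AZ\neq s)\geq c_2\min\Big(1,\frac{m\e}{\log(1/\e)}\Big).$$
\end{thm}

For $g:\F_2^n\to\F_2$ and uniform $U$, the influence of coordinate $j$ is $\Inf_j(g)=\pp(g(U)\neq g(U+e_j))$, where $e_j$ is the $j$-th unit vector. We need the following form of the theorem of Kahn, Kalai and Linial \cite{kkl}, which follows from Talagrand's inequality \cite{tal}.

\begin{lemma}[\cite{kkl,tal}]\label{kkl}
There is an absolute constant $c_0$ such that, if $0<t\leq 1/2$ and $\Inf_j(g)\leq t$ for all $j$, then $\min_b\pp(g(U)\neq b)\leq c_0\,nt/\log(1/t)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{add}]
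Put $\ell=\log(1/\e)$. For a cocircuit $D$, let $p_D=\min_b\pp(Z\cdot D\neq b)$. We claim that
\begin{align}
p_D\leq c\,|D|\e/\ell,\qquad c=\max(20,128c_0).\label{pD}
\end{align}
Lemma \ref{cocirc} gives $h(p_D)\leq4|D|\e$. If $\e\geq2^{-10}$, then $p_D\leq2|D|\e\leq20|D|\e/\ell$. If $p_D\leq\sqrt\e$, then $h(p_D)\geq p_D\ell/2$, so $p_D\leq8|D|\e/\ell$. We may therefore assume that $\e<2^{-10}$ and $p_D>\sqrt\e$.

For every $j\in D$, identities \eqref{minor} and \eqref{marg} give
\begin{align*}
H(Z[j]\,|\,Z[D-\{j\}])&=1-\rho(D^c\cup\{j\})+\rho(D^c)\leq2\e,\\
|D|-1-H(Z[D-\{j\}])&=\rho(E_m)-\rho(D^c\cup\{j\})\leq2\e .
\end{align*}
Fix $i\in D$. Apply Lemma \ref{flat} to the law $P$ of $Z[D]$, with a constant in place of $Y$ and with $J=D-\{i\}$. We get a map $f:\F_2^J\to\F_2^D$ such that the law $Q$ of $f(U)$ satisfies $d(P,Q)^2\leq4\e\ln2\leq3\e$. Let $g(u)$ be the sum of the coordinates of $f(u)$.

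For $j\in J$, the words $f(u)$ and $f(u+e_j)$ differ at $j$, possibly at $i$, and nowhere else. If $g(u)\neq g(u+e_j)$, they differ only at $j$. In that case, one of them is not the MAP estimate of $Z[D]$ from its restriction to $D-\{j\}$. The set of such words has $P$-probability at most $\e$ by (F1), and so $Q$-probability at most $(1+\sqrt3)^2\e\leq8\e$ by (F3). Thus $\Inf_j(g)\leq16\e$.

Since $\log(1/(16\e))\geq\ell/2$, Lemma \ref{kkl} gives a bit $b$ with $\pp(g(U)\neq b)\leq32c_0|D|\e/\ell$. By (F3) again,
$$p_D\leq64c_0|D|\e/\ell+6\e .$$
Our assumptions imply $6\e\leq p_D/2$, and \eqref{pD} follows.

Let $Z'$ be an independent copy of $Z$. Writing $S\in\Row A$ as a disjoint union of cocircuits, we get $\pp(Z\cdot S\neq Z'\cdot S)\leq2c|S|\e/\ell$. Averaging over $S$ as in \eqref{coll} yields
$$\min_s\pp(AZ\neq s)\leq\pp(AZ\neq AZ')\leq2c\,m\e/\ell.$$

For the lower bound, we use the tribes function of Ben-Or and Linial \cite{bl}. Let $w=\lceil\log(2/\e)\rceil$, so that $w\leq m-1$. Put $k=\min(\lfloor(m-1)/w\rfloor,2^{w-1})$, and fix $k$ disjoint subsets of $E_{m-1}$ of size $w$. For $u\in\F_2^{m-1}$, let $g(u)=1$ if $u$ is all ones on at least one of these subsets, and $g(u)=0$ otherwise. Every influence of $g$ is at most $2^{1-w}\leq\e$. With $U$ uniform on $\F_2^{m-1}$, let
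$$Z=\big(U,\ U\cdot E_{m-1}+g(U)\big).$$
Then $\rho(E_m)=\rho(\{m\})=1$, and $\rho(\{j\})=1-\Inf_j(g)$ for $j<m$. By monotonicity, $1-\e\leq\rho(S)\leq1$ for all nonempty $S$. So the defect is at most $\e$, the matrix is $A=(1,\dots,1)$, and $AZ=g(U)$.

Put $\alpha=k2^{-w}\leq1/2$. By inclusion--exclusion, $3\alpha/4\leq\pp(g(U)=1)\leq\alpha$, so $\min_s\pp(AZ\neq s)\geq3\alpha/4$. Finally, $2^{-w}\geq\e/4$, $w\leq2\ell$ and $\lfloor(m-1)/w\rfloor\geq m/(4w)$. Hence $\alpha\geq\min(1/2,\,m\e/(32\ell))$.
\end{proof}

\end{document}
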